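# Exact lower derivative conditions for proper strict local Pareto minima in terms of fractal auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The componentwise lower derivative condition of order $m$ is sufficient for a strict local Pareto minimum. We ask whether it can be made necessary by adding variables that do not depend on the point being tested. Let $m,p\ge2$. For every continuous problem with $p$ objectives on a subset of $\mathbb R^n$, we construct $(16m+4)p$ variables for which the condition holds exactly at the properly efficient strict local minimizers of order $m$. Already for one convex problem, every continuous choice with this property has at least $m(p-1)$ components and is not Hölder with any exponent above $1/m$. Properness cannot be dropped. All strict minimizers of order $m$ are characterized if slack is allowed and only directions that move the original variable are tested.

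## 1. Introduction

Rahmo and Studniarski [2] extended the $m$-th order lower and upper directional derivatives of [1] to vector functions and used them to study the strict local Pareto minimizers of Jiménez [3]. Their sufficient condition requires that, in each direction, some objective have a positive lower derivative. It improves a condition of Luu [5] and was later carried over to polyhedral orders [6]. However, it recognizes only super-strict minimizers [4], and it fails even for the convex quadratic problem of [2, Example 13]. The characterization in [2, Theorem 17] assumes that the $m$-th order difference quotients have finite limits, which for smooth objectives and $m\ge2$ forces all gradients to vanish. One can obtain exact criteria by applying [1] to a scalarization such as the oriented distance used in [7], but that function merges the objectives and changes with the point being tested.

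Here we ask whether a single reformulation, obtained by adding variables $z=\Gamma(x)$, can make the unchanged componentwise test exact at all points simultaneously. For continuous problems and properly efficient minimizers the answer is yes (Theorem 16). The variables we add are fractal, and this is unavoidable (Corollary 12). The number of variables needed is of order $mp$, whatever the dimension of the original problem (Corollary 17). Without properness the answer is no (Examples 14 and 15), although a weaker form of the characterization survives (Theorem 18). We are not aware of earlier work on this question.

The main tool is a snowflake curve whose orientation can be read from the direction of any chord. Its construction combines Assouad's method of distributing scales among finitely many coordinates [8] with a closed curve that has no antiparallel tangents, as in the theory of skew loops [9].

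## 2. Snowflake curves without antiparallel chords

Throughout, $m,p\ge2$ are integers and all norms are Euclidean. We write $A\asymp B$ if $cB\le A\le CB$ for some positive constants $c,C$. Cones need not be convex. If $Q$ is a closed cone with $Q\cap(-Q)=\{0\}$, then compactness gives $\kappa\in(0,1]$ such that
$$\|q+q'\|\ge\kappa(\|q\|+\|q'\|)\quad\text{for all }q,q'\in Q.\tag{1}$$

**Theorem 1.** *Let $d:=16m+4$. There exist a curve $\gamma:\mathbb R\to\mathbb R^d$, a number $\Lambda\ge1$ and a closed cone $Q\subset\mathbb R^d$ with $Q\cap(-Q)=\{0\}$ such that, for all $s<t$,*
$$\gamma(t)-\gamma(s)\in Q,\qquad \Lambda^{-1}(t-s)\le\|\gamma(t)-\gamma(s)\|^m\le\Lambda(t-s).\tag{2}$$

**Proof.** Let $\psi(u):=(e^{\mathrm iu},e^{2\mathrm iu})\in\mathbb C^2$. For $\rho>0$ and $c:=u+\rho/2$, we have
$$\zeta:=\psi(u+\rho)-\psi(u)=2\mathrm i\big(e^{\mathrm ic}\sin(\rho/2),\ e^{2\mathrm ic}\sin\rho\big),$$
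so $\|\zeta\|\le3\min\{\rho,1\}$. If $\rho\le1$, then the inequality $\sin\theta\ge0.8\,\theta$ on $[0,1]$ gives
$$\|\zeta\|\ge\rho,\qquad \operatorname{Im}(\zeta_1^2\bar\zeta_2)=8\sin^2(\rho/2)\sin\rho\ge\rho^3.$$
These short chords therefore lie in the closed cone
$$Q_0:=\{\zeta\in\mathbb C^2:27\operatorname{Im}(\zeta_1^2\bar\zeta_2)\ge\|\zeta\|^3\}.$$
The cubic form is odd, so $Q_0\cap(-Q_0)=\{0\}$. Let $\kappa_0$ be the constant in (1) for $Q_0$, and fix $b>432/\kappa_0$.

Put $L:=4m+1$ and define $\gamma=(\gamma_l)_{l\in\mathbb Z/L\mathbb Z}$, with values in $(\mathbb C^2)^L=\mathbb R^d$, by
$$\gamma_l(t):=\sum_{j\in\mathbb Z,\ j\equiv l\ (\mathrm{mod}\ L)}b^{-j}\big(\psi(b^{mj}t)-\psi(0)\big).$$
The series converges absolutely because $m\ge2$.

Given $s<t$, choose $k\in\mathbb Z$ with $b^{-m}<b^{mk}(t-s)\le1$, and set
$$w:=b^k(\gamma(t)-\gamma(s)),\qquad a_j:=b^{k-j}\big(\psi(b^{mj}t)-\psi(b^{mj}s)\big).$$
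Then $w_l=\sum_{j\equiv l}a_j$, where subscripts of $w$ are read modulo $L$. The estimates for $\psi$ yield
$$\|a_j\|\le3b^{-|j-k|}\ \text{ for all }j,\qquad a_j\in Q_0\ \text{ for }j\le k,\qquad\|a_k\|>b^{-m}.\tag{3}$$
If $|j-k|\le2m$, every other integer congruent to $j$ is at distance at least $2m+1$ from $k$. Hence
$$\|w_j-a_j\|\le12\,b^{-2m-1}\quad\text{for }|j-k|\le2m.\tag{4}$$
It follows that $b^{-m}/2\le\|w\|\le9$. Since $b^{-mk}\asymp t-s$, this proves the inequalities in (2).

Consider a second pair $s'<t'$, with corresponding $k'$, $w'$ and $a'_j$. Exchanging the pairs if necessary, we may assume that $k'-k\equiv r \pmod L$ with $0\le r\le2m$. Put $j:=k'-r$, so that $j\equiv k$ and $a'_j\in Q_0$. Looking only at the block with index $k$, and using (1), (3) and (4), we get
$$\left\|\frac w{\|w\|}+\frac{w'}{\|w'\|}\right\|\ge\left\|\frac{a_k}{\|w\|}+\frac{a'_j}{\|w'\|}\right\|-48\,b^{-m-1}\ge b^{-m}\Big(\frac{\kappa_0}9-\frac{48}b\Big)>0.$$
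This bound does not depend on the pairs. Thus the closure $Q$ of the set of nonnegative multiples of the vectors $\gamma(t)-\gamma(s)$, $s<t$, contains no two opposite unit vectors. $\square$

**Remark 2.** The cone $Q$ cannot be convex. Otherwise some linear functional would dominate the norm on $Q$, and $\gamma$ would be locally rectifiable, contrary to (2).

From now on $\gamma$, $\Lambda$ and $Q$ are fixed, and $\kappa$ is the constant in (1) for $Q$.

## 3. Lower derivatives of the curve parameter

For $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ finite at $a$, the lower derivative of [1] is
$$\underline d^m\varphi(a;y):=\liminf_{(t,v)\to(0^+,y)}\frac{\varphi(a+tv)-\varphi(a)}{t^m}.$$
For vector functions it is computed componentwise [2, Proposition 7].

By (2), the inverse of $\gamma$ has increments of order $m$ along an arc, as in Whitney's example [10]. We extend it to $\mathbb R^d$ by
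$$h(z):=\inf_{t\in\mathbb R}\{t+R\|z-\gamma(t)\|^m\},\qquad R:=\Lambda(2/\kappa)^m.$$

**Proposition 3.** *The function $h$ is finite. For all $s\in\mathbb R$, we have $h(\gamma(s))=s$ and*
$$\underline d^mh(\gamma(s);q)>0\quad\text{for all }q\in Q\setminus\{0\}.$$

**Proof.** Since $R>\Lambda$, condition (2) shows that the expression being minimized tends to $\infty$ as $|t|\to\infty$, and that for $z=\gamma(s)$ it is minimal at $t=s$.

Let $\tau>0$ and $\|v-q\|\le\kappa\|q\|/2$. Then $h(\gamma(s)+\tau v)-s$ is the infimum over $t$ of
$$E(t):=t-s+R\|\tau v-\Delta\|^m,\qquad\Delta:=\gamma(t)-\gamma(s).$$
For $t\ge s$,
$$E(t)\ge\Lambda^{-1}\max\{\|\Delta\|,\|\tau v-\Delta\|\}^m\ge\Lambda^{-1}(\tau\|q\|/4)^m.$$
For $t<s$, we have $-\Delta\in Q$, so (1) gives $\|\tau v-\Delta\|\ge(\kappa/2)(\tau\|q\|+\|\Delta\|)$. Therefore
$$E(t)\ge-\Lambda\|\Delta\|^m+\Lambda(\tau\|q\|+\|\Delta\|)^m\ge\Lambda(\tau\|q\|)^m.$$
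Dividing by $\tau^m$ completes the proof. $\square$

## 4. Multiobjective optimization and liftings

We consider the problem
$$\min\{f(x):x\in S\},\tag{5}$$
where $S\subset\mathbb R^n$ is any nonempty set and $f:S\to\mathbb R^p$ is continuous. Put $I:=\{1,\dots,p\}$, $\bar{\mathbb R}^p_+:=[0,\infty]^p$ and $\mu(w):=\max_{i\in I}w_i$. For $v\ne0$, write $[v]:=v/\|v\|$. The function $f^S$ equals $f$ on $S$ and $(\infty,\dots,\infty)$ elsewhere. The contingent cone $K(S,a)$ consists of all limits of $(x_k-a)/t_k$ with $x_k\in S$ and $t_k\to0^+$.

**Definition 4.** Let $a\in S$.

(a) The point $a$ is a *strict local Pareto minimizer of order $m$*, written $a\in\operatorname{StrL}(m,f,S)$, if for some $\alpha>0$,
$$\mu(f(x)-f(a))\ge\alpha\|x-a\|^m\quad\text{for all }x\in S\text{ near }a.$$

(b) It is *proper* if, for some $\beta>0$,
$$\mu(f(x)-f(a))\ge\beta\|f(x)-f(a)\|\quad\text{for all }x\in S\text{ near }a.$$

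(c) It is *super-strict of order $m$*, written $a\in\operatorname{SStrL}(m,f,S)$, if
$$\underline d^mf^S(a;y)\notin-\bar{\mathbb R}^p_+\quad\text{for all }y\ne0.\tag{6}$$

Part (a) is equivalent to the definition in [3] by [2, Proposition 10]. Part (b) is the local form of Geoffrion's proper efficiency [11]. Condition (6) is the hypothesis of [2, Theorem 14(a)], because it holds automatically in the directions omitted there. The name in (c) is justified by [4, Theorem 3.1], but we use only (6).

**Proposition 5.** *If (6) holds, there is $\varepsilon>0$ with the following property. For every unit vector $y$ there exists $i\in I$ such that*
$$f_i(z)-f_i(a)\ge\varepsilon\|z-a\|^m$$
*whenever $z\in S$, $0<\|z-a\|<\varepsilon$ and $\|[z-a]-y\|<\varepsilon$. In particular, $a\in\operatorname{StrL}(m,f,S)$.*

**Proof.** For each $y$, condition (6) gives the assertion with some $\varepsilon_y>0$. Cover the unit sphere by finitely many balls $B(y,\varepsilon_y/2)$, and let $\varepsilon$ be the smallest of their radii. $\square$

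**Example 6.** Let $H:=\{u\in\mathbb R^p:\sum_i u_i=0\}$, $S:=H\times\mathbb R$ and
$$f_i(u,v):=u_i+|v|^m,\qquad i\in I.$$
For $m=p=2$, this convex problem is [2, Example 13]. We have
$$\mu(f(u,v)-f(\bar u,0))=\mu(u-\bar u)+|v|^m\asymp\|u-\bar u\|+|v|^m.$$
Hence all points of $H\times\{0\}$ are proper strict minimizers of order $m$. None satisfies (6). Indeed, arbitrarily near $y=(0,1)$ there are directions in which a given $f_i$ decreases linearly, so all the lower derivatives in direction $y$ equal $-\infty$.

**Definition 7.** A *lifting* of (5) is a continuous map $\Gamma:S\to\mathbb R^N$. The lifted problem is given by
$$\hat x:=(x,\Gamma(x)),\qquad\hat S:=\{\hat x:x\in S\},\qquad\hat f(\hat x):=f(x).$$
We say that $\Gamma$ *detects* $a\in S$ if $\hat a\in\operatorname{SStrL}(m,\hat f,\hat S)$.

The map $x\mapsto\hat x$ is a homeomorphism that does not decrease distances. By Proposition 5, every detected point therefore belongs to $\operatorname{StrL}(m,f,S)$.

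**Remark 8.** A single prescribed $a\in\operatorname{StrL}(m,f,S)$ is detected by
$$\Gamma_i(x):=\max\{f_i(x)-f_i(a),0\}^{1/m},\qquad i\in I.$$
Indeed, each nonzero vector of $K(\hat S,\hat a)$ has a positive auxiliary coordinate, and the corresponding objective has a positive lower derivative. The difficulty is to treat all minimizers with one lifting.

## 5. Necessary conditions on liftings

**Definition 9.** A point $x\in S$ is *flat* if there exist $A>0$ and a nonconstant continuous path $\xi:[0,1]\to S$ with $\xi(0)=x$ such that
$$\mu(f(\xi(\tau))-f(x))\le A\|\xi(\tau)-x\|^m\quad\text{for all }\tau.$$
A *regular patch* is a nonempty set of flat points that $f$ maps homeomorphically onto an embedded $C^1$ hypersurface of $\mathbb R^p$ whose normal vectors have no zero component.

For a strict minimizer of order $m$, flatness says that this order is attained along a path. Every lifting takes flat points to flat points and regular patches to regular patches.

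The next proof uses a countable decomposition of the kind familiar from Denjoy–Young–Saks theorems; see, e.g., [12].

**Proposition 10.** *Let $P\subset\operatorname{SStrL}(m,f,S)$ be a nonempty locally compact set of flat points. There exist $\delta\in(0,1)$, $A>0$ and a nonempty relatively open set $V\subset P$ of diameter less than $\delta$ with the following properties.*

(a) *If $x\in V$, $z\in S$ and $0<\|z-x\|<\delta$, then there is $i\in I$ such that*
$$f_i(z)-f_i(x')\ge\delta\|z-x'\|^m\quad\text{for all }x'\in V\text{ with }\|x'-x\|\le\delta\|z-x\|.$$

(b) *If $x\in V$ and $0<r<\delta/3$, then there is $i\in I$ such that*
$$f_i(x')\le f_i(x)+Ar^m\quad\text{for all }x'\in V\text{ with }\|x'-x\|\le\delta r.$$

**Proof.** For each positive integer $k$, fix a finite set $Y_k$ of unit vectors such that every unit vector is at distance less than $1/k$ from $Y_k$. For a map $\iota:Y_k\to I$, let $P_{k,\iota}$ consist of those $x\in P$ for which:

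(i) $f_{\iota(y)}(z)-f_{\iota(y)}(x)\ge\|z-x\|^m/k$ whenever $y\in Y_k$, $z\in S$, $0<\|z-x\|<1/k$ and $\|[z-x]-y\|<2/k$;

(ii) for every $r\in(0,1/k)$ there is $z\in S$ with $\|z-x\|=r$ and $\mu(f(z)-f(x))\le kr^m$.

By Proposition 5 and flatness, these countably many sets cover $P$. By Baire's theorem, the closure of some $P_{k,\iota}$ contains a nonempty relatively open set $V\subset P$. Continuity extends (i) to all $x\in V$. Put $\delta:=1/(2k)$, and shrink $V$ so that its diameter is less than $\delta$.

(a) Choose $y\in Y_k$ with $\|[z-x]-y\|<1/k$. For the points $x'$ in question, $0<\|z-x'\|<1/k$ and
$$\|[z-x']-[z-x]\|\le2\|x'-x\|/\|z-x\|\le1/k.$$
Thus (i) applies at $x'$, and we can take $i=\iota(y)$.

(b) Choose $x''\in P_{k,\iota}$ with $\|x''-x\|<r$ and $\|f(x'')-f(x)\|\le r^m$. Applying (ii) at $x''$ with radius $2r$, we find $z\in S$ such that
$$r<\|z-x\|<3r,\qquad\mu(f(z)-f(x))\le Ar^m,$$
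where $A:=2^mk+1$. The index given by (a) satisfies $f_i(x')\le f_i(z)\le f_i(x)+Ar^m$. $\square$

Part (b) controls only one objective, which may change with $x$ and $r$. On a regular patch, all objectives can be controlled.

**Theorem 11.** *Let $P\subset\operatorname{SStrL}(m,f,S)$ be a regular patch. Then every nonempty relatively open subset of $P$ contains a nonempty relatively open set on which*
$$\|f(x)-f(x')\|\asymp\|x-x'\|^m.\tag{7}$$

**Proof.** Nonempty open subsets of $P$ are again regular patches, so it suffices to find one such set. Take $V,\delta,A$ from Proposition 10. Part (a) gives the lower estimate in (7).

Near a point of $f(V)$, the hypersurface $f(P)$ is, for every $j\in I$, the graph of a $C^1$ function of the coordinates other than the $j$-th. Hence there exist a nonempty open $V'\subset V$ and $B,\tau_0>0$ such that, for all $x\in V'$, $j\in I$ and $\tau\in(0,\tau_0)$, some $x^*\in V$ satisfies
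$$f_i(x^*)=f_i(x)-\tau\quad(i\ne j),\qquad f_j(x^*)\le f_j(x)+B\tau.\tag{8}$$

For distinct $x,x'\in V'$, put $r:=2\|x'-x\|/\delta^2$ and $\tau:=2Ar^m$. After shrinking $V'$, we always have $r<\delta/3$ and $\tau<\tau_0$. Fix $j$ and take $x^*$ as in (8). There are two cases.

1. $\|x^*-x\|\le\delta r/2$. Both $x$ and $x'$ are then within $\delta r$ of $x^*$. Apply Proposition 10(b) at $x^*$. Its index must be $j$, because $f_i(x)=f_i(x^*)+2Ar^m$ for $i\ne j$. Hence $f_j(x')\le f_j(x^*)+Ar^m$.

2. $\|x^*-x\|>\delta r/2$. Apply Proposition 10(a) at $x$ with $z=x^*$. Its index satisfies $f_i(x^*)>f_i(x)$, so it is again $j$. Since $\|x'-x\|\le\delta\|x^*-x\|$, we get $f_j(x')\le f_j(x^*)$.

In both cases, (8) gives
$$f_j(x')-f_j(x)\le(2B+1)A(2/\delta^2)^m\|x'-x\|^m.$$
As $j$ is arbitrary and $x,x'$ can be exchanged, (7) follows. $\square$

**Corollary 12.** *Let $P$ be a regular patch on which $f$ is locally bi-Lipschitz. If a lifting $\Gamma:S\to\mathbb R^N$ detects every point of $P$, then*
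$$\|\Gamma(x)-\Gamma(x')\|\asymp\|x-x'\|^{1/m}\tag{9}$$
*on some nonempty relatively open set $V\subset P$. Consequently, $N\ge m(p-1)$, and $\Gamma$ is not locally Hölder with any exponent greater than $1/m$.*

**Proof.** Theorem 11 for the lifted problem gives $\|\hat x-\hat x'\|\asymp\|x-x'\|^{1/m}$ on a nonempty open subset of $P$. On a sufficiently small open part $V$ of it, the contribution of $\|x-x'\|$ to the left side is negligible, which proves (9). The set $V$ has Hausdorff dimension $p-1$, so $\Gamma(V)\subset\mathbb R^N$ has Hausdorff dimension $m(p-1)$. $\square$

**Example 13.** Corollary 12 applies to $P=H\times\{0\}$ in Example 6. In particular, no semialgebraic lifting detects all these points, since a semialgebraic map on $H$ is smooth on a dense open set.

For $m=2$, it also applies near any point satisfying the classical nondegenerate second-order conditions (cf. [13]). Let $S=\mathbb R^n$, $n\ge p$, $f\in C^2$ and $\operatorname{rank}f'(a)=p-1$. Suppose that $\sum_i\lambda_i\nabla f_i(a)=0$ with all $\lambda_i>0$, and that $\sum_i\lambda_i\nabla^2f_i(a)$ is positive definite on $\ker f'(a)$.

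In suitable local $C^2$ coordinates, $f(u,v)=(u,g(u,v))$ with $u\in\mathbb R^{p-1}$. At $a$ we have $g_{u_i}<0$, $g_v=0$ and $g_{vv}$ positive definite. The equation $g_v=0$ defines a $C^1$ graph $P=\{(u,v(u))\}$. Its points are flat, as one sees by varying $v$ alone. Moreover, $f$ maps $P$ in a locally bi-Lipschitz way onto the graph of $u\mapsto g(u,v(u))$, whose partial derivatives are negative. Thus every lifting that detects all points of $P$ satisfies (9).

The next two examples show that, when improper minimizers are included, there may be no suitable lifting at all.

**Example 14.** Let $p=2$ and $\varepsilon_k:=1/(10^kk!)$ for $k\ge1$. Put
$$e_k(0):=(0,0),\qquad e_k(1):=(k,-1),\qquad e_k(-1):=(-1,k).$$
For a sequence $\omega$ with digits in $\{-1,0,1\}$, let
$$t(\omega):=\sum_k\omega_k\varepsilon_k,\qquad F(\omega):=\sum_k\varepsilon_k^me_k(\omega_k).$$
Let $T$ be the Cantor set of all $t(\omega)$. On $S:=T\times[0,1]$, define $f(t(\omega),v):=F(\omega)+(v^m,v^m)$.

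Suppose that $\omega$ and $\omega'$ first differ at place $k$. Since $\sum_{l>k}(l+1)\varepsilon_l^m<\varepsilon_k^m/2$, we have
$$|t(\omega')-t(\omega)|\asymp\varepsilon_k,\qquad \varepsilon_k^m/2\le\mu(F(\omega')-F(\omega))\le(k+2)\varepsilon_k^m.$$
Hence $f$ is Lipschitz, and all points of $T\times\{0\}$ are flat strict minimizers of order $m$.

Assume that a lifting detects all of them, and apply Proposition 10 to their lifts. The set $V$ contains the lift of a point $x$ whose digits are eventually zero. For large $k$, it also contains the lifts of the points $x^\pm$ obtained by changing the $k$-th digit to $\pm1$. Since $\mu(f(x)-f(x^\pm))=\varepsilon_k^m$, part (a) gives $\|\hat x-\hat x^\pm\|\le\varepsilon_k/\delta$.

Now apply part (b) at $\hat x$ with $r=\varepsilon_k/\delta^2$. Because
$$f_1(x^+)-f_1(x)=f_2(x^-)-f_2(x)=k\varepsilon_k^m,$$
either choice of index yields $k\le A\delta^{-2m}$. This is false for large $k$. Repeating an objective gives such an example for every $p\ge2$.

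**Example 15.** For $p=3$, the obstruction occurs with semialgebraic data. On $S:=\mathbb R^2$, let
$$f(u,v):=\begin{cases}(u+|v|^m,\ -u+|v|^m,\ 0)&\text{if }v\le0,\\ (u-v,\ -u-v,\ v^m)&\text{if }v\ge0.\end{cases}$$
The number $\mu(f(u,v)-f(\bar u,0))$ equals $|u-\bar u|+|v|^m$ for $v\le0$, and $\max\{|u-\bar u|-v,\,v^m\}$ for $v\ge0$. Thus every $(\bar u,0)$ is a flat strict minimizer of order $m$.

Assume that $\Gamma$ detects all these points. For $x=(u,0)$, $x'=(u',0)$ and $z=(u,|u-u'|)$, we have
$$\mu(f(z)-f(x))=\mu(f(z)-f(x'))=|u-u'|^m.$$
By Proposition 10(a) and continuity, there is an open interval $J$ such that
$$\|\hat x-\hat x'\|\le\|\hat z-\hat x\|+\|\hat z-\hat x'\|\le2|u-u'|/\delta\quad\text{for }u,u'\in J.\tag{10}$$

On the half-plane $v\le0$, the third objective vanishes. Its lower derivative therefore cannot be positive in a direction contingent to the lift of that half-plane. It follows that the restriction of $\Gamma$ to the half-plane detects $J\times\{0\}$ for the two objectives $(f_1,f_2)$. Corollary 12 for this problem contradicts (10).

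## 6. Characterizations of strict local Pareto minima

We now use the lifting
$$\Gamma(x):=\big(\gamma(f_1(x)),\dots,\gamma(f_p(x))\big)\in\mathbb R^{(16m+4)p}.\tag{11}$$
By Proposition 3, the lifted objective extends to the whole space by a formula that does not involve $f$ or $S$:
$$\hat f(x,z_1,\dots,z_p):=(h(z_1),\dots,h(z_p)).\tag{12}$$
Directions are written as $y=(y_0,y_1,\dots,y_p)\in\mathbb R^n\times(\mathbb R^d)^p$.

**Theorem 16.** *Let $S\subset\mathbb R^n$, let $f:S\to\mathbb R^p$ be continuous, and let the lifted problem be given by (11)–(12). For every $a\in S$, the following conditions are equivalent:*

(a) *$a$ is a proper strict local Pareto minimizer of order $m$ for (5).*

(b) *$\hat a\in\operatorname{StrL}(m,\hat f,\hat S)$.*

(c) *$K(\hat S,\hat a)\cap\big(\mathbb R^n\times(-Q)^p\big)=\{0\}$.*

(d) *$\underline d^m\hat f(\hat a;y)\notin-\bar{\mathbb R}^p_+$ for all $y\in K(\hat S,\hat a)\setminus\{0\}$.*

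(e) *$\hat a\in\operatorname{SStrL}(m,\hat f,\hat S)$.*

**Proof.** (a) $\Leftrightarrow$ (b). The map $x\mapsto\hat x$ is a homeomorphism, and (2) gives
$$\|\hat x-\hat a\|^m\asymp\|x-a\|^m+\|f(x)-f(a)\|.$$
Hence (b) is the conjunction of the inequalities in Definition 4(a) and (b).

(b) $\Rightarrow$ (c). Let $0\ne y=\lim_k(\hat x_k-\hat a)/t_k$, where $x_k\in S$ and $t_k\to0^+$. Along a subsequence, one index $i$ satisfies
$$f_i(x_k)-f_i(a)\ge\alpha\|\hat x_k-\hat a\|^m.$$
By (2), $y_i\in Q$ and $\|y_i\|^m\ge\alpha\|y\|^m/\Lambda>0$. Therefore $y_i\notin-Q$.

(c) $\Rightarrow$ (d). Let $y\in K(\hat S,\hat a)\setminus\{0\}$. By (2), each of $y_1,\dots,y_p$ lies in $Q\cup(-Q)$. Condition (c) thus gives $i\in I$ with $y_i\in Q\setminus\{0\}$. By Proposition 3,
$$\underline d^m\hat f_i(\hat a;y)=\underline d^mh(\gamma(f_i(a));y_i)>0.$$

(d) $\Rightarrow$ (e). Each component of $\underline d^m\hat f^{\hat S}(\hat a;y)$ is at least the corresponding component of $\underline d^m\hat f(\hat a;y)$, and it equals $\infty$ if $y\notin K(\hat S,\hat a)$.

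(e) $\Rightarrow$ (b). This follows from Proposition 5. $\square$

Thus strict and super-strict minimizers of order $m$ coincide in the lifted problem. Condition (d) is that of [2, Theorem 17(c)] with the lower derivative in place of the limit, and no assumption on the existence of derivatives is needed.

**Corollary 17.** *Let $N(m,p)$ be the least $N$ such that every continuous problem (5) with $p$ objectives, in any dimension $n$, has a lifting into $\mathbb R^N$ that detects all its proper strict local Pareto minimizers of order $m$. Then*
$$m(p-1)\le N(m,p)\le(16m+4)p.$$
*For locally Lipschitz $f$, the lifting (11) is locally Hölder with exponent $1/m$. No larger exponent is possible in general, however many variables are added.*

**Proof.** The positive assertions follow from Theorem 16 and (2). The negative ones follow from Corollary 12 applied to Example 6. $\square$

We do not know the exact value of $N(m,p)$.

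By Example 14, no lifting can extend Theorem 16 to all improper minimizers. They can be included if we allow slack and omit the directions that leave $x$ fixed. Put
$$\check S:=\{(x,\gamma(w_1),\dots,\gamma(w_p)):x\in S,\ w_i\ge f_i(x)\text{ for all }i\in I\}.$$

**Theorem 18.** *Let $f:S\to\mathbb R^p$ be arbitrary, not necessarily continuous. Let $a\in S$, and define $\hat a$ and $\hat f$ by (11)–(12). Then $a\in\operatorname{StrL}(m,f,S)$ if and only if*
$$\underline d^m\hat f(\hat a;y)\notin-\bar{\mathbb R}^p_+\quad\text{for all }y\in K(\check S,\hat a)\text{ with }y_0\ne0.\tag{13}$$

**Proof.** Let $a\in\operatorname{StrL}(m,f,S)$, and let $y$ as in (13) be generated by $x_k\in S$, $w_k\ge f(x_k)$ and $t_k\to0^+$. Then $x_k\to a$. Along a subsequence, one index $i$ satisfies
$$w_{k,i}-f_i(a)\ge f_i(x_k)-f_i(a)\ge\alpha\|x_k-a\|^m.$$
By (2), $y_i\in Q$ and $\|y_i\|^m\ge\alpha\|y_0\|^m/\Lambda>0$. Proposition 3 gives (13).

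Conversely, let $a\notin\operatorname{StrL}(m,f,S)$. There exist $x_k\in S\setminus\{a\}$ such that
$$t_k:=\|x_k-a\|\to0,\qquad\mu(f(x_k)-f(a))\le t_k^m/k.$$
We may assume that $[x_k-a]\to y_0$, where $\|y_0\|=1$. Put $w_{k,i}:=\max\{f_i(x_k),f_i(a)\}$. By (2),
$$\big(\gamma(w_{k,i})-\gamma(f_i(a))\big)/t_k\to0\quad\text{for all }i\in I.$$
Hence $y:=(y_0,0,\dots,0)\in K(\check S,\hat a)$. The function $\hat f$ is constant on the ray $\hat a+ty$, so all components of $\underline d^m\hat f(\hat a;y)$ are nonpositive. Thus (13) fails. $\square$
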